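\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\title{A Short Analysis of User Elimination\\ for Heterogeneous Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When pairwise comparisons come from users of unknown and unequal accuracy, a
ranking algorithm can save queries by discarding the unreliable users. Wu, Jin,
Lou, Xu, Farnoud and Gu proposed such an algorithm and bounded its sample
complexity by that of the best user plus two overhead terms. We give a short,
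self-contained proof of their bound. Instead of tracking how the accuracy of the
active users converges, we cut the run at a single elimination test. After the
cut, every user is at least half as accurate as the best one. The cost before the
cut is covered by the warm-up period or by one summand of the claimed bound. We
also close a gap in the original argument that the best user is retained.
\end{abstract}

\section{Introduction}
Sorting from noisy pairwise comparisons is a classical problem \citep{feige}. In
crowdsourcing, the comparisons come from many users, and nobody knows in advance
which of them to trust. \citet{wu} address this by inserting the items one at a
time, grading the users against the list built so far, and eliminating those who
score poorly. Their main theorem compares this algorithm with an oracle that
queries only the best user.

Their proof is a regret analysis. It derives a rate at which the mean accuracy of
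the active users approaches the best accuracy, confines that mean to an interval,
linearizes the cost of an insertion on the interval by convexity, and sums over
the items. The insertion routine is covered by three lemmas of \citet{ren}.

We start from two observations. First, the theorem allows a constant factor on the
oracle's cost, so nothing is left to analyze once all active users have half the
best accuracy. Second, this happens as soon as the number of queries passes a fixed
threshold. The number of queries is the very quantity to be bounded, so the earlier
part of the run costs at most the threshold plus one insertion.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove both sample complexity theorems of \citet{wu}, with their
elimination rule and no restriction on the number of users or their accuracies.
The proof uses no convergence rate, no convexity and no sum of regrets. The
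insertion guarantee is proved as well.
\item The same cut gives a bound free of random quantities. For $N$ items and
$O(\sqrt N)$ users it has the oracle's order, uniformly in the accuracies.
\item We prove that the best user survives until the cut. This lemma is longer than
the step it replaces, because that step is not valid as written
(Remark~\ref{rem:gap}).
\end{itemize}

Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:pre}
and~\ref{sec:alg} describe the model and the algorithm, Section~\ref{sec:thm} states
the results, and Section~\ref{sec:con} concludes. The subroutines are in
Appendix~\ref{app:alg} and the proofs in Appendix~\ref{app:proof}.

\medskip\noindent\textbf{Notation.} Logarithms are natural unless a base is shown,
and $[M]=\{1,\dots,M\}$. Constants hidden by $O(\cdot)$ are absolute.

\section{Related Work}\label{sec:rel}
\textbf{Active ranking.} Noisy insertion by a random walk on a search tree, with a
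chain below each leaf, is due to \citet{feige}. \citet{ren} adapted it to unknown
noise levels. Our Lemma~\ref{lem:ins} is their guarantee with a slightly smaller
failure probability, and its proof condenses their approach. The closest work is
that of \citet{wu}, and we know of no other proof of their theorem. From it we keep
the estimate of how often each user is queried, and the observation that retaining
the best of $M$ users keeps the mean accuracy within a factor $M$ of the best.
\citet{jin} later designed different algorithms for more general models with
several oracles.

\medskip\noindent\textbf{Best arm identification.} Successive elimination goes back
to \citet{even}, and reward tapes and good events are textbook devices
\citep{slivkins}. Lemma~\ref{lem:surv} also uses three familiar ideas: a two-point
testing bound, a union bound over geometric time scales \citep[as in][]{jamieson},
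and unequal confidence budgets for different arms \citep[compare][]{chen}.

\section{Preliminaries and Problem Setup}\label{sec:pre}
\subsection{Ranking With Heterogeneous Users}
We are given $N\ge2$ items with an unknown total order, $M$ users, and
$\delta\in(0,1)$. User $u$ answers each comparison correctly with probability
$\frac12+\Delta_u$, independently of the past, where $\Delta_u\in(0,\frac12]$ is the
user's \emph{accuracy}. For the analysis, label the users so that
$\Delta:=\Delta_1\ge\dots\ge\Delta_M$, and let $\bar\Delta_0$ be their mean accuracy.
Costs are expressed through
\[
F(x)=x^{-2}\big(\log\log x^{-1}+\log(N/\delta)\big),\qquad 0<x\le\tfrac12 .
\]
The function $F$ is decreasing, and directly from its definition
\begin{equation}\label{eq:F}
F(x)\ge\tfrac13x^{-2}\log(N/\delta),\qquad 4F(x)\le F(x/2)=O(F(x)).
\end{equation}

\subsection{A Maximal Inequality}
We use the following standard form of Hoeffding's inequality \citep[see][]{howard}.
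If $I_1,I_2,\ldots\in[0,1]$ each have conditional mean at least $p$ given the past,
then for all real $s,x>0$,
\begin{equation}\label{eq:H}
\PP\Big(\exists t:\ \sum_{i\le t}(p-I_i)\ge x\max\{s,t\}\Big)\le e^{-2sx^2}.
\end{equation}
Indeed, $\exp(4x\sum_{i\le t}(p-I_i)-2x^2t)$ is a nonnegative supermartingale by
Hoeffding's lemma. It starts at $1$ and reaches $e^{2sx^2}$ on this event, so Ville's
inequality applies.

\section{Ranking With User Elimination}\label{sec:alg}
Put $\eta=\delta/(N-1)$ and $T=2M^2\log(NM/\delta)$, and fix $G\in[T,2T]$. The
algorithm of \citet{wu} starts with the list containing item $1$ and the active set
$\cU=[M]$. For $z=2,\dots,N$ it does the following.
\begin{enumerate}
\item Insert item $z$ by the routine IAI of Appendix~\ref{app:alg}, with confidence
parameter $\eta$. Each query goes to a fresh uniformly random member of $\cU$.
\item Grade the answers against the list. Let $s_u$ be the number of answers user
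$u$ has given so far, and $\mu_u$ the fraction graded correct.
\item If at least $G$ queries have been made in total, perform a \emph{test}: remove
every $u\in\cU$ with $\mu_u<\max_{v\in\cU}\mu_v-2r$, where
\[
r=\sqrt{\frac{\log(2|\cU|/\eta)}{2s_{\min}}},\qquad s_{\min}=\min_{u\in\cU}s_u .
\]
Nobody is removed if $s_{\min}=0$.
\end{enumerate}
Let $S_z$ be the number of queries made before item $z$ is inserted,
$\bar\Delta_z$ the mean accuracy of the users active during that insertion, and
$\cC_{\rm Alg}$ the total number of queries.

The pseudocode and the analysis of \citet{wu} differ in two details. The former has
$G=2M^2\log(NM/\eta)$ and the latter has $G=T$; our range covers both. Also, their
analysis quotes the guarantees for the subroutines of \citet{ren}, which break a tied
vote by a fair coin, while their pseudocode breaks it in a fixed direction. We use
the subroutines as \citet{ren} state them.

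\section{Theoretical Analysis}\label{sec:thm}
Theorem~\ref{thm:one} and the bound \eqref{eq:main} are the two theorems in Section~5
of the arXiv version of \citet{wu}.

\subsection{Correctness and Sample Complexity}
\begin{theorem}\label{thm:one}
With probability at least $1-\delta$, the algorithm returns the true ranking and
$\cC_{\rm Alg}=O\big(\sum_{z=2}^NF(\bar\Delta_z)\big)$.
\end{theorem}
The proof is in Appendix~\ref{app:ins}.

\subsection{Comparison With the Best User}
\begin{theorem}\label{thm:main}
Let $\ell=\log(2MN/\delta)$ and
$L=\dfrac{F(\Delta^3/25)-F(\Delta)}{\Delta-\Delta^3/25}$. With probability at least
$1-0.7\delta-O(\delta/N)$, the algorithm returns the true ranking and
\begin{align}
\cC_{\rm Alg}={}&O\big(NF(\Delta)\big)
+O\Big(\sum_{z=2}^N\ind\{S_z<T\}\big(F(\bar\Delta_0)-F(\Delta)\big)\Big)\notag\\
&+O\Big(L\sqrt\ell\,\sum_{z=2}^N\ind\{S_z\ge T\}\sqrt{M/S_z}\Big).\label{eq:main}
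\end{align}
On the same event,
\begin{equation}\label{eq:det}
\cC_{\rm Alg}=O\big(NF(\Delta)+F(\Delta/M)+M^2\log(NM/\delta)\big).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:gap}. For $M=O(\sqrt N)$, the right side of
\eqref{eq:det} is $O(NF(\Delta))$, the bound for the oracle.

\begin{remark}
The failure probability is $O(\delta)$ for every $N$. It is at most $\delta$ once $N$
exceeds an absolute constant, which we have not tried to make small. The original
statement of \eqref{eq:main} is asymptotic and names no probability; its proof uses
three events, each allowed to fail with probability $\delta$.
\end{remark}

\begin{remark}\label{rem:gap}
To retain the best user, \citet{wu} apply Hoeffding's inequality and a union bound
as though $s_u$ and $\cU$ were fixed. Both depend on the answers. By the law of the
iterated logarithm, intervals of radius $r$ do not hold at all sample sizes.
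Moreover, a union bound over $\cU$ ignores that its members were selected for their
high scores. Lemma~\ref{lem:surv} handles both points without enlarging $r$.
\end{remark}

\section{Conclusions}\label{sec:con}
The overhead of ranking with user elimination is, up to a constant factor on the
oracle's cost, a one-time expense that ends at the first test with radius a small
fraction of the best accuracy. Cutting the run there gives the bound of \citet{wu}
with little calculation. It would be interesting to find a similar cut when a user's
accuracy varies with the pair being compared.

\appendix
\section{Details of the Insertion Routine}\label{app:alg}
These three subroutines are those of \citet{ren}. Write
$\lambda_t(\gamma)=\log(\pi^2t^2/(3\gamma))$.

\medskip\noindent\textbf{ATC$(\epsilon,\gamma)$} compares two items up to
$\lceil\log(2/\gamma)/(2\epsilon^2)\rceil$ times. It stops after query $t$ if one item
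has won a fraction greater than $\frac12+\sqrt{\lambda_t(\gamma)/(2t)}$. It returns
the majority winner, with ties broken by a fair coin.

\medskip\noindent\textbf{ATI$(\epsilon,\gamma)$} tries to insert item $z$. Take the
balanced binary tree of intervals whose leaves are the $z$ gaps of the current list.
Each leaf is within $h-1$ edges of the root, where $h=\lceil1+\log_2z\rceil$. Attach
an infinite path, or \emph{ray}, below each leaf. The depth on a ray is the
\emph{counter}, which is $0$ at the leaf. Starting at the root, walk for
$m=\lceil\max\{4h,\frac{512}{25}\log\frac2\gamma\}\rceil$ steps as follows.
\begin{itemize}
\item At the root, compare $z$ with the splitting item and move to the indicated
child.
\item At another internal node, compare $z$ with both endpoints. Move up if $z$
appears to lie outside the interval, and otherwise proceed as at the root.
\item At a leaf or on its ray, compare $z$ with both endpoints of the gap. Move down
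if $z$ appears to lie inside, and up otherwise.
\end{itemize}
Each comparison is a call to ATC$(\epsilon,1-(15/16)^{1/d})$, where $d=1,3,2$ in the
three cases. Comparisons with $\pm\infty$ are free and exact. The routine inserts $z$
in the current gap after step $t$ if the counter exceeds
$1+t/2+\sqrt{t\lambda_t(\gamma)/2}$ (the \emph{early rule}), or after step $m$ if the
counter is at least $1+5m/16$ (the \emph{final rule}). Otherwise it gives up.

\medskip\noindent\textbf{IAI} runs ATI$(2^{-\tau-1},\gamma_\tau)$ with
$\gamma_\tau=6\eta/(\pi^2\tau^2)$ for $\tau=1,2,\dots$, until $z$ is inserted.

\section{Proofs of the Main Results}\label{app:proof}
\subsection{The Cost of One Insertion}\label{app:ins}
\begin{lemma}\label{lem:ins}
Condition on any history in which the first $z-1$ items were sorted correctly. With
probability at least $1-0.7\eta$, item $z$ is inserted correctly using
$O(F(\bar\Delta_z))$ queries.
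\end{lemma}
\begin{proof}
The answers are independent, each correct with probability $\frac12+\bar\Delta_z$.
ATC errs with probability at most $\frac12$, since reversing all answers and the coin
turns a wrong run into a correct run that is at least as likely. If
$\epsilon\le\bar\Delta_z$, then by \eqref{eq:H} ATC$(\epsilon,\gamma)$ errs with
probability at most $\sum_te^{-\lambda_t(\gamma)}+\gamma/2=\gamma$. Now consider the
walk of ATI$(\epsilon,\gamma)$, continued for all $m$ steps.

\emph{Wrong gaps.} Let $W_t$ be the counter if the walk is on a wrong ray after step
$t$, and $0$ otherwise. An increase requires one specified ATC call to err. So $W_t$
is stochastically dominated by $Q_t=\max\{Q_{t-1}+\xi_t,0\}$, where $Q_0=0$ and the
$\xi_t$ are independent fair signs. By Lindley's identity
$Q_t=\max_{0\le i\le t}(\xi_{i+1}+\dots+\xi_t)$ and \eqref{eq:H},
\[
\PP(W_t\ge x)\le e^{-x^2/(2t)}.
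\]
Hence the final rule picks a wrong gap with probability at most
$e^{-25m/512}\le\gamma/2$. Since the counter is less than $t$, the early rule can
apply only if $t\ge2$ and $t/2>\sqrt{t\lambda_t(\gamma)/2}$, and then the counter
exceeds $\sqrt{2t\lambda_t(\gamma)}$. So it picks a wrong gap with probability at most
$\sum_{t\ge2}e^{-\lambda_t(\gamma)}<0.2\gamma$.

\emph{Progress.} Suppose $\epsilon\le\bar\Delta_z$. With conditional probability at
least $15/16$, a step has no ATC error and moves toward the far end of the correct
ray. By \eqref{eq:H}, at most $7m/32$ steps have an error, except with probability
$e^{-25m/512}\le\gamma/2$. The walk then ends on the correct ray with counter at least
$m-7m/16-(h-1)\ge1+5m/16$.

Let $\tau_*$ be the first attempt with $\epsilon\le\bar\Delta_z$, so that
$2^{\tau_*}\le1/\bar\Delta_z$. An attempt $\tau<\tau_*$ inserts wrongly with
probability at most $0.7\gamma_\tau$. Attempt $\tau_*$ inserts correctly unless the
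early rule errs or progress fails, which has probability at most
$0.7\gamma_{\tau_*}$. Finally, $\sum_\tau\gamma_\tau=\eta$, and these attempts use
$\sum_{\tau\le\tau_*}O(4^\tau\log(N\tau/\delta))=O(F(\bar\Delta_z))$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take a union bound over the first item for which the conclusion of
Lemma~\ref{lem:ins} fails. The total probability is at most $0.7\delta$.
\end{proof}

\subsection{Cutting the Run at One Test}\label{app:gap}
Draw in advance, for each user $u$, an infinite tape of independent
Bernoulli$(\frac12+\Delta_u)$ bits, whose $n$th bit says whether that user's $n$th
answer is correct. Let $e_u(n)$ be the mean of the first $n$ bits minus its
expectation. Put $s_*=32\ell/\Delta^2$, and call a test \emph{decisive} if
$s_{\min}\ge s_*$. Let $\cE$ be the event that
\begin{enumerate}
\item[(a)] each item $z$ is inserted correctly with $O(F(\bar\Delta_z))$ queries, so
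that $\mu_u=\frac12+\Delta_u+e_u(s_u)$;
\item[(b)] at every test, $s_{\min}\ge S/(2M)$, where $S$ is the number of queries so
far;
\item[(c)] $|e_u(n)|\le\Delta/8$ for all $u$ and all $n\ge s_*$.
\end{enumerate}
We have seen that (a) fails with probability at most $0.7\delta$. For (b), fix $u$ and
let $I_t$ indicate that query $t$ goes to $u$, with $I_t=1$ once $u$ is removed or the
run is over. Then \eqref{eq:H} with $p=1/M$, $x=1/(2M)$ and $s=T$, summed over $u$,
bounds the failure probability by $\delta/N$. For (c), \eqref{eq:H} gives
$2Me^{-\ell}=\delta/N$.

\begin{lemma}\label{lem:surv}
The probability that $\cE$ holds and a non-decisive test removes user $1$ is
$O(\eta)$.
\end{lemma}
We prove this in Appendix~\ref{app:surv}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\cE$ holds and no non-decisive test removes user $1$. This event has the
stated probability. Let $y$ be the last item inserted before the first decisive test,
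with $y=N$ if there is no such test.

At that test user $1$ is present and $r\le\Delta/8$. Every survivor has
$\mu_u\ge\mu_1-\Delta/4$, and hence $\Delta_u\ge\Delta/2$ by (c). Each later insertion
therefore costs $O(F(\Delta))$, and
\begin{equation}\label{eq:cut}
\cC_{\rm Alg}\le S_y+O\big(F(\bar\Delta_y)\big)+O\big(NF(\Delta)\big).
\end{equation}
No decisive test precedes item $y$, so (b) and the presence of user $1$ give
\[
S_y<\max\{G,\ 64M\ell/\Delta^2\},\qquad \bar\Delta_y\ge\Delta/M.
\]
Since $\ell\le(M+1)\log(N/\delta)$, we have $M\ell/\Delta^2=O(F(\Delta/M))$ by
\eqref{eq:F}. This proves \eqref{eq:det}. To obtain \eqref{eq:main}, we bound
$S_y+F(\bar\Delta_y)$ in two cases.

\emph{Case $S_y<G$.} No test precedes item $y$, so $\bar\Delta_y=\bar\Delta_0$. The
$n_0\ge1$ insertions with $S_z<T$ also use all users, and cost
$O(n_0F(\bar\Delta_0))$ in total. Either they make up the whole run, or they cost at
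least $T\ge S_y/2$. In both cases
\[
S_y+F(\bar\Delta_y)=O\big(n_0F(\bar\Delta_0)\big)
=O\big(NF(\Delta)+n_0(F(\bar\Delta_0)-F(\Delta))\big).
\]
These are the first two terms of \eqref{eq:main}.

\emph{Case $S_y\ge G$.} Now $M^2\ell\le T\le S_y<64M\ell/\Delta^2$. Thus
$\Delta/M>\Delta^3/64$ and $\Delta<8\sqrt{M\ell/S_y}$. Also
$L\Delta\ge\frac34F(\Delta^3/25)$ by \eqref{eq:F}. Therefore
\[
S_y+F(\bar\Delta_y)=O\big(F(\Delta/M)\big)=O\big(F(\Delta^3/25)\big)=O(L\Delta)
=O\big(L\sqrt{M\ell/S_y}\big).
\]
This is the summand $z=y$ of the third term of \eqref{eq:main}.
\end{proof}

\subsection{Retaining the Best User}\label{app:surv}
We first show that only $O(\ell)$ scales of sample size matter. For $M\le N$ and large
$N$, a union bound over scales and users would then suffice for the theorem. To cover
every $M$, we protect half of a suitable group of top users along with user $1$. This
keeps $|\cU|$, and hence $r$, large enough.

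\begin{proof}[Proof of Lemma~\ref{lem:surv}]
We may assume $\eta\le1/3$.

\emph{Step 1: few scales.} Consider the first $\lfloor\eta^2/\Delta^2\rfloor$ answers
available to the first insertion. Under either order of the two items, their law is
within total variation distance $\sqrt2\eta$ of fair coins. This follows from
Pinsker's inequality and
$\mathrm{KL}(\mathrm{Ber}(\frac12\pm x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$. An output
that is right for one order is wrong for the other. So by Lemma~\ref{lem:ins}, the
probability of a correct insertion within this many queries is at most
$(0.7+2\sqrt2)\eta$. Exclude that event. On $\cE$, every test then has
$s_{\min}\ge s_0:=\eta^2/(2M\Delta^2)$. The grid
\[
\Gamma=\{1.1^is_0:\ i=0,1,\dots\}\cap(0,s_*)
\]
has $O(\log(64M\ell/\eta^2))=O(\ell)$ points.

\emph{Step 2: few unlucky users.} Put $R_v=\sqrt{\log(v/\eta)}\ge1$. For
$s\in\Gamma$, let $k(s)$ be the largest $k\in[M]$ maximizing
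\begin{equation}\label{eq:k}
\sqrt{2s}\,\Delta_k+1.5R_k .
\end{equation}
This index is deterministic. It is nonincreasing in $s$ because $\Delta_k$ is
nonincreasing in $k$. Note that $R_M^2\ge\ell/3$. If $s\le s_*/192$, then
$\sqrt{2s}\Delta\le R_M$, and comparison with $k=M$ gives $R_{k(s)}\ge R_M/3$. Only
$O(1)$ grid points exceed $s_*/192$, so
\begin{equation}\label{eq:sum}
\sum_{s\in\Gamma}R_{k(s)}^{-2}=O(1).
\end{equation}

Let $Z_u(s)=\sqrt{2s}\sup_{n\ge s}|e_u(n)|$. By \eqref{eq:H},
$\PP(Z_u(s)>x)\le2e^{-x^2}$, so $\EE e^{0.98Z_u(s)^2}=O(1)$. Distinct tapes are
independent and $(a+b)^2\le2a^2+2b^2$, so Markov's inequality gives
\[
\PP\big(Z_v(s)+Z_j(s)>x\big)=O(e^{-0.49x^2})\qquad(v\ne j,\ x>0).
\]
Call user $j$ \emph{unlucky} if there are $s\in\Gamma$ with $j\le k(s)$ and $v\ne j$
such that
\[
Z_v(s)+Z_j(s)>1.5R_v+0.4R_{k(s)}.
\]
For fixed $j,s,v$ this has probability $O((\eta/v)^{1.1}e^{-0.07R_{k(s)}^2})$. Sum
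over $v$, and use $\sum_{j\le k}1/j\le R_k^2$ and then \eqref{eq:sum}:
\[
\EE\sum_{j\text{ unlucky}}\frac1j
=O(\eta)\sum_{s\in\Gamma}R_{k(s)}^2e^{-0.07R_{k(s)}^2}=O(\eta).
\]
So, except with probability $O(\eta)$, we have $\sum_{j\text{ unlucky}}1/j<1/2$. In
that case user $1$ is lucky, and for every $k$ at least half the users in $[k]$ are
lucky.

\emph{Step 3: induction over the tests.} Assume $\cE$ and the conclusions of Steps 1
and 2. At a non-decisive test, take $s\in\Gamma$ with $s\le s_{\min}<1.1s$ and put
$k=k(s)$. We claim that all lucky users in $[k]$ are active after the test. They are
active before it by induction, since initially everyone is active, and $s_{\min}$
never decreases, so $k$ never increases. Hence $2|\cU|\ge k$ and
\[
2r\sqrt{2s}\ge2R_k/\sqrt{1.1}\ge1.9R_k .
\]
For lucky $j\le k$ and any active $v\ne j$, the maximality of $k$ in \eqref{eq:k}
gives
\[
\sqrt{2s}\,(\mu_v-\mu_j)\le\sqrt{2s}\,(\Delta_v-\Delta_j)+1.5R_v+0.4R_k
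\le\sqrt{2s}\,(\Delta_k-\Delta_j)+1.9R_k\le1.9R_k .
\]
Thus $\mu_v-\mu_j\le2r$, and $j$ is not removed. This proves the claim, and $j=1$
gives the lemma.
\end{proof}

\end{document}
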